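\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mthm}{Main theorem: Higher eigenvalues of a mixture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Higher eigenvalues of similarity operators]{On the higher eigenvalues of Gaussian similarity operators for mixtures without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
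We study the eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ of the Gaussian kernel operator of bandwidth $\omega$ for a mixture of $k$ distributions, each at least as log-concave as a Gaussian of variance $\sigma^2$. We prove that the supremum of $\lambda_{k+j-1}/\lambda_0$ over all such mixtures, with no condition on the dimension, the weights or the separation, equals
$\min\{1,(\sigma^2/\omega^2)\log(e+k/j)\}$ up to absolute constants, for all $k,j\ge1$. Thus $\sigma\sqrt{\log k}$ is the order of the bandwidth needed to guarantee at most $k$ dominant eigenvalues. For $\omega\ge2\sigma$ the upper bound extends to the usual stochastic normalizations of the kernel. In the other direction, for every $a$, every small enough $\omega/\sigma$ and all large $k$, some mixture of $k$ spherical Gaussians has $k^a$ asymptotically equal leading eigenvalues. The main tool is a dimension-free noise stability inequality for vector-valued functions.
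\end{abstract}
\maketitle

\tableofcontents

Spectral methods infer clusters from the dominant eigenvalues of a similarity matrix \cite{Lux}. In the dynamical version studied by Gaidashev, Pihlstr\"om and Ryner \cite{GPR}, the matrix is applied repeatedly to a vector of positions, and the iterates collapse onto the span of the dominant eigenvectors. In both settings one expects a mixture of $k$ simple components to have at most $k$ dominant eigenvalues.

This expectation is usually justified by perturbation theory. Shi, Belkin and Yu \cite{SBY} compare the spectrum of a mixture with the spectra of its components when the overlap is small. The second eigenvalue of a two-component Gaussian mixture is estimated in \cite{GPR}, where rigorous bounds on the higher eigenvalues are left open and a wider kernel is observed numerically to be more stable. For normalized operators, well-separated mixtures are treated in \cite{SWY} and \cite{GHH}. Additive low-rank approximations based on concentration in high dimension appear in \cite{CV}.

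For the Langevin generator no separation is needed: the eigenvalue following the first $k$ is at least the least spectral gap of a component \cite{KLV}. The exact analogue for kernels would be $\lambda_k\le\rho\lambda_0$, where $\rho$ is the ratio $\lambda_1/\lambda_0$ for a single Gaussian, and $\rho\approx\sigma^2/\omega^2$ for wide kernels. Weyl's inequality gives only $\lambda_k\le k\rho\lambda_0$, which is empty unless $\omega$ is of order $\sigma\sqrt k$ or more. We know of no better earlier bound that is uniform in the separation and the dimension.

We show that the exact analogue is false, and that the correct factor is $\log k$. More generally, our main result (Section \ref{sec:main}) determines up to absolute constants the worst case of every eigenvalue beyond the first $k$:
\[
\sup_P\ \frac{\lambda_{k+j-1}}{\lambda_0}\ \asymp\ \min\Big\{1,\ \frac{\sigma^2}{\omega^2}\log\Big(e+\frac kj\Big)\Big\}.
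\]
The supremum is over mixtures, in all dimensions, of $k$ components that are at least as log-concave as $N(0,\sigma^2I)$. In particular, a bandwidth $C\sigma\sqrt{\log(e+k)}$ allows at most $k$ eigenvalues above $\lambda_0/2$, and a bandwidth $C\sigma$ allows fewer than $2k$. Section \ref{sec:clust} gives the consequences for eigenvectors, for the dynamics and for normalized kernels. At narrow bandwidths the number of nearly maximal eigenvalues is still at most polynomial in $k$, but Section \ref{sec:example} shows that the degree of the polynomial is unbounded as $\omega/\sigma\to0$.

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants, which may change from line to line. For a vector $b$ in a Hilbert space, $bb^*$ is the operator $f\mapsto\ip bf b$. We fix $\sigma,\omega>0$, and define $\kappa$ and $\rho\in(0,1)$ by
\[
\kappa=\frac{\sigma^2}{\omega^2}=\frac{\rho}{(1-\rho)^2}.
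\]
Then $\frac13\min\{1,\kappa\}\le\rho\le\min\{1,\kappa\}$.

\subsection{Kernel matrix and kernel operator}

\begin{definition}[Kernel operator]
Let $K(x,y)=e^{-|x-y|^2/2\omega^2}$. For a finite nonzero measure $P$ on $\RR^d$, the \emph{kernel operator} on $L^2_P$ is
\[
K_Pf(x)=\int K(x,y)f(y)\,dP(y).
\]
Its eigenvalues, with multiplicity and padded with zeros if necessary, are $\lambda_0\ge\lambda_1\ge\cdots$.
\end{definition}

For the empirical measure $P_n$ of $x_1,\dots,x_n$, this operator has the same nonzero eigenvalues as the \emph{kernel matrix} $K^n=(K(x_a,x_b)/n)_{a,b}$.

\subsection{A common Hilbert space}

The functions
\[
\psi_x(z)=(2/\pi\omega^2)^{d/4}e^{-|z-x|^2/\omega^2}
\]
satisfy $\ip{\psi_x}{\psi_y}=K(x,y)$ in $L^2(\RR^d)$. If $U_Pf=\int f(x)\psi_x\,dP(x)$, then $U_P^*U_P=K_P$. Hence $K_P$ has the same nonzero eigenvalues as
\[
A_P=U_PU_P^*=\int\psi_x\psi_x^*\,dP(x).
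\]
The operator $A_P$ is linear in $P$, is positive semi-definite, and has trace $P(\RR^d)$. Its integral kernel is strictly positive, so its top eigenvalue is simple and has a positive eigenfunction.

\subsection{Gaussian components}

\begin{theorem}[Mehler's formula; see \cite{ZWRM}]\label{mehler}
For $Q=N(\mu,\sigma^2)$ on $\RR$, the eigenvalues of $A_Q$ are $(1-\rho)\rho^m$, $m\ge0$. The eigenfunctions are the Hermite functions centered at $\mu$, with a scale that does not depend on $\mu$.
\end{theorem}

Product measures give tensor products of operators. Thus $N(\mu,\sigma^2I_d)$ has $\lambda_0=(1-\rho)^d$ and $\lambda_1=\dots=\lambda_d=\rho\lambda_0$.

\subsection{Log-concave components}

\begin{definition}
A finite nonzero measure belongs to $\cL(s)$ if it has a density $e^{-|x|^2/2s}h(x)$, with $h$ log-concave, with respect to Lebesgue measure on an affine subspace of $\RR^d$.
\end{definition}

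The class $\cL(\sigma^2)$ contains every $N(\mu,\Sigma)$ with $\Sigma\preceq\sigma^2I$, and every nonzero restriction of such a measure to a convex set.

Let $Q\in\cL(\sigma^2)$. Let $\ell$ and $\phi>0$ be the top eigenvalue and the unit top eigenfunction of $A_Q$, and set $d\gamma=\phi^2dz$. Below, $\|f\|_p=(\int|f|^pd\gamma)^{1/p}$.

\begin{proposition}\label{one}
For each $r\in[\rho,1]$ there is an exchangeable pair $(Z,Z')$ with marginals $\gamma$ and expectation $\EE_r$, such that the form $S_r(f,g)=\EE_r[f(Z)g(Z')]$ on $L^2_\gamma$ is positive semi-definite and
\begin{align}
S_\rho(f,g)&=\ell^{-1}\ip{\phi f}{A_Q(\phi g)},\label{doob}\\
S_r(f,g)&\le\|f\|_{1+r}\|g\|_{1+r}&&\text{if }f,g\ge0,\label{hyp}\\
S_\rho(f,g)&\ge\|f\|_{1-\rho}\|g\|_{1-\rho}&&\text{if }f,g\ge0,\label{rev}\\
S_\rho(f,f)&\le(\rho/r)\,S_r(f,f)&&\text{if }\textstyle\int f\,d\gamma=0.\label{poin}
\end{align}
\end{proposition}

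For $Q=N(\mu,\sigma^2I)$ the pair is Gaussian with correlation $r$, and \eqref{hyp} and \eqref{rev} are the inequalities of Nelson \cite{Nel} and Borell \cite{Bor}. The general case follows by the method of Gross \cite{Gro}, and is proved in the Appendix.

\section{Estimates on the higher eigenvalues of a mixture}\label{sec:main}

\begin{mthm}
Let $P=\sum_{i=1}^k\pi_iP^i$ be a mixture on $\RR^d$ with all $P^i\in\cL(\sigma^2)$. Then
\begin{align}
\lambda_{k+j-1}/\lambda_0&\le C\rho\log(e+k/j)&&\text{for all }j\ge1,\label{A}\\
\lambda_k/\lambda_0&\le1-(3k)^{-4\kappa},\label{B}\\
\lambda_{N-1}/\lambda_0&\le\rho+\frac{8\log(2k)}{\log N}&&\text{for all }N\ge2.\label{Cc}
\end{align}
Conversely, for all $k,j\ge1$ there is a mixture of $k$ Gaussians $N(\mu_i,\sigma^2I)$, in some dimension, with
\begin{equation}\label{lowA}
\lambda_{k+j-1}/\lambda_0\ge c\min\{1,\rho\log(e+k/j)\}.
\end{equation}
For $k\ge3$ there is a mixture of $k$ Gaussians in $\RR^k$, with covariances $\Sigma_i\preceq\sigma^2I$, for which
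\begin{equation}\label{lowB}
\lambda_k/\lambda_0\ge\tanh\Big(\frac{\kappa}{4(1+\kappa)}\log\frac{k-1}{\sqrt2}\Big).
\end{equation}
\end{mthm}

\begin{remark}
By \eqref{B} and \eqref{lowB}, at any fixed bandwidth the least possible gap $1-\lambda_k/\lambda_0$ lies between two negative powers of $k$ for large $k$. For $\omega\ge\sigma$ the two exponents agree within a factor of $16$.
\end{remark}

\begin{remark}
By \eqref{Cc}, for $\tau>\rho$ at most $(2k)^{8/(\tau-\rho)}$ eigenvalues are at least $\tau\lambda_0$. No dimension-free count is possible for $\tau=\rho$, even for one Gaussian. The same example shows that, for $k\ge2$, nothing can be said about $\lambda_k/\lambda_{k-1}$ without further assumptions.
\end{remark}

The idea of the proof is to collect several eigenfunctions in a vector $\Phi$, and to use its length $|\Phi|$ as a test function for $\lambda_0$. Each component turns out to give much more weight to $|\Phi|$ than to $\Phi$, unless it gives very little weight to both. Vectors of eigenfunctions, and their Gaussian projections, are also used in the higher-order Cheeger inequalities \cite{LOT,LRTV}, which Miclo \cite{Mic} connected with hyperboundedness.

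\subsection{Noise stability of vector-valued functions}

We work in the setting of Proposition \ref{one}. For $F\in L^2_\gamma(\RR^d;\RR^N)$ write $S_r(F)=\EE_r\ip{F(Z)}{F(Z')}$ and $F^\circ=F-\int F\,d\gamma$. Then $S_r^{1/2}$ is a seminorm, and
\[
S_r(F)=\Big|\int F\,d\gamma\Big|^2+S_r(F^\circ),\qquad S_r(F)\le S_r(|F|).
\]
Write $F=|F|u$ with $|u|=1$, and let $t=t(z,z')=\ip{u(z)}{u(z')}$. We will use the bound $e^{at}\le1+e^a|t|$, valid for $a\ge0$.

\begin{lemma}\label{expo}
Let $f,g\in L^2_\gamma$ be nonnegative, $s\ge0$, $r\in[\rho,1]$ and $p=1+r$. Then
\[
\EE_r\big[f(Z)g(Z')e^{st}\big]\le e^{rs}\Big(\iint f(z)^pg(z')^pe^{p^2st}\,d\gamma(z)d\gamma(z')\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\RR^N$, and set $W(z)=\exp(\sqrt s\ip G{u(z)}-s/2)$. Then
\[
\EE_G\big[W(z)^aW(z')^a\big]=e^{a^2st+a(a-1)s}.
\]
By the case $a=1$, the left side of the lemma is $\EE_GS_r(fW,gW)$. By \eqref{hyp} and Jensen's inequality it is at most $(\EE_G\|fW\|_p^p\|gW\|_p^p)^{1/p}$. Now use the case $a=p$.
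\end{proof}

The next inequality is the core of the paper. For $N=1$ and $\rho\to0$ it is a form of the level-one inequality \cite{Tal}. Summing the scalar case over random projections would put the trace of the covariance of $F$ inside the logarithm. We need its largest eigenvalue instead.

\begin{theorem}\label{key}
Suppose that $F\ne0$, that $\int F\,d\gamma=0$, and that $\int\ip F\theta^2d\gamma\le v$ for every unit vector $\theta\in\RR^N$. Let $B=S_\rho(|F|)$. Then
\[
S_\rho(F)\le C\rho\,B\log(e+v/B).
\]
\end{theorem}

\begin{proof}
By homogeneity we take $B=1$, so that $\int|F|\,d\gamma\le1$. For $l\ge1$ let $h_l=(e+v)^{2^l}$. Define
\[
E_0=\{|F|\le h_1\},\qquad E_l=\{h_l<|F|\le h_{l+1}\},
\]
and let $F_l=F1_{E_l}$ and $m_l=\int|F_l|\,d\gamma$. Note that
\begin{equation}\label{sums}
\sum_{l\ge0}m_l\le1,\qquad\sum_{l\ge1}h_l^{-1/16}\le C.
\end{equation}
Since $\gamma(|F|>h_l)\le1/h_l$ and $v\le h_l^{1/2}$, the Cauchy--Schwarz inequality gives, for every unit vector $\theta$,
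\begin{equation}\label{iso}
\int_{|F|>h_l}|\ip F\theta|\,d\gamma\le h_l^{-1/4}.
\end{equation}
Let $L\ge1$ be the least index with $\log h_L\ge1/\rho$. If $L=1$, the claim follows from $S_\rho(F)\le1$. We therefore assume $L\ge2$.

\medskip\noindent\textit{One level.} Fix $l\ge1$ and $r\in[\rho,1]$. Write $h=h_l$, $p=1+r$ and $s_0=\frac1{32}\log h$. Let $D\subset\{|F|\le h^2\}$, and set
\[
a=m_l\int_D|F|\,d\gamma+h^{-1/8}.
\]
On $E_l\cup D$ we have $|F|^p\le h^{2r}|F|$. For $0\le s\le s_0$ we have $e^{p^2st}\le1+h^{1/8}|t|$. So \eqref{iso}, with $\theta=u(z')$, gives
\[
\iint_{E_l\times D}|F(z)|^p|F(z')|^pe^{p^2st}\,d\gamma(z)d\gamma(z')\le h^{4r}a.
\]
Since $a\ge h^{-1/8}$, we have $a^{1/p}\le h^{r/8}a$. Lemma \ref{expo} now yields
\begin{equation}\label{mgf}
\EE_r\big[|F(Z)||F(Z')|e^{st};\,E_l\times D\big]\le h^{5r}a,\qquad0\le s\le s_0.
\end{equation}
The inequality $x\le e^x$, at $x=s_0(t-160r)$, reads $t\le160r+s_0^{-1}h^{-5r}e^{s_0t}$. Therefore
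\begin{multline}\label{rect}
\EE_r\big[\ip{F(Z)}{F(Z')};\,E_l\times D\big]\\
\le160r\,\EE_r\big[|F(Z)||F(Z')|;\,E_l\times D\big]+\frac{32a}{\log h}.
\end{multline}

\medskip\noindent\textit{High levels.} Let $\widetilde F=\sum_{l<L}F_l$. The set of pairs with $\max\{|F(z)|,|F(z')|\}>h_L$ is the disjoint union, over $l\ge L$, of the rectangles
\[
E_l\times\{|F|\le h_{l+1}\}\quad\text{and}\quad\{|F|\le h_l\}\times E_l.
\]
Apply \eqref{rect} with $r=\rho$ to each of them, using exchangeability for the second kind. Since $1/\log h_l\le\rho$ for $l\ge L$,
\begin{equation}\label{high}
S_\rho(F)-S_\rho(\widetilde F)\le160\rho+64\rho\sum_{l\ge L}\big(m_l+h_l^{-1/8}\big)\le C\rho.
\end{equation}

\medskip\noindent\textit{Intermediate levels.} For $1\le l<L$ take $D=E_l$ and $r=1/\log h_l\in(\rho,1]$. Then $h_l^{5r}=e^5$, so \eqref{rect} and the case $s=0$ of \eqref{mgf} give $S_r(F_l)\le Cr(m_l^2+h_l^{-1/8})$. By \eqref{poin}, applied to each coordinate,
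\[
S_\rho(F_l^\circ)\le\frac\rho rS_r(F_l)\le C\rho\,\big(m_l+h_l^{-1/16}\big)^2.
\]

\medskip\noindent\textit{The lowest level.} Take $r=1/\log h_1\in(\rho,1]$. By \eqref{hyp},
\[
S_r(F_0)\le S_r(|F_0|)\le(h_1^rm_0)^{2/(1+r)}\le e^2.
\]
Hence $S_\rho(F_0^\circ)\le e^2\rho\log h_1$ by \eqref{poin}.

The triangle inequality and \eqref{sums} now give $S_\rho(\widetilde F^\circ)\le C\rho\log(e+v)$. Finally, $F$ has mean zero, so \eqref{iso} gives
\[
\Big|\int\widetilde F\,d\gamma\Big|^2\le h_L^{-1/2}\le e^{-1/(2\rho)}\le2\rho.
\]
Together with \eqref{high}, these two bounds prove the theorem.
\end{proof}

\subsection{Proof of the main theorem}

Let $\ell_i,\phi_i,\gamma_i$ be the objects attached to $P^i$ in Proposition \ref{one}, and let $S^i$ be its form $S_\rho$. Put $w_i=\pi_i\ell_i/\lambda_0$. Since $\pi_iA_{P^i}\preceq A_P$, we have $w_i\le1$. Let $V$ be the orthogonal complement of $\phi_1,\dots,\phi_k$ in $L^2(\RR^d)$.

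Given orthonormal $f_1,\dots,f_N\in L^2(\RR^d)$, set
\[
\Phi=(f_1,\dots,f_N),\qquad F^i=\Phi/\phi_i,\qquad B_i=S^i(|F^i|).
\]
Then $\int\ip{F^i}\theta^2d\gamma_i=|\theta|^2$ for all $\theta$. If all $f_a$ lie in $V$, then also $\int F^i\,d\gamma_i=0$. By \eqref{doob},
\begin{equation}\label{two}
\begin{split}
\sum_iw_iS^i(F^i)&=\lambda_0^{-1}\sum_{a=1}^N\ip{f_a}{A_Pf_a},\\
\sum_iw_iB_i&=\lambda_0^{-1}\ip{|\Phi|}{A_P|\Phi|}\le N.
\end{split}
\end{equation}

\medskip\noindent\textbf{Upper bound \eqref{A}.} The function $\Psi(x)=x\log(e+1/x)$ is increasing and concave, and $w\Psi(x)\le\Psi(wx)$ for $0\le w\le1$. For orthonormal $f_1,\dots,f_j\in V$, Theorem \ref{key} with $v=1$ and \eqref{two} give
\begin{equation}\label{trace}
\lambda_0^{-1}\sum_{a=1}^j\ip{f_a}{A_Pf_a}\le C\rho\sum_{i=1}^k\Psi(w_iB_i)\le C\rho\,j\log(e+k/j).
\end{equation}
The span of the first $k+j$ eigenfunctions of $A_P$ meets $V$ in dimension at least $j$. If the $f_a$ are chosen in this intersection, each term of the left sum is at least $\lambda_{k+j-1}$. This proves \eqref{A}.

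\medskip\noindent\textbf{Upper bound \eqref{B}.} Take $N=1$ and a unit vector $f\in V$. Let $a=(1+\rho)/(1-\rho)$, so that $a^2=1+4\kappa$ and $a-1\le2\kappa$. Fix $i$, and write $F=F^i=F_+-F_-$ and $m=\|F\|_1$, with norms taken with respect to $\gamma_i$. We have $\|F\|_2=1$. By \eqref{hyp} and H\"older's inequality,
\[
B_i\le\|F\|_{1+\rho}^2\le m^{2/a},\qquad
\frac m2=\|F_\pm\|_1\le\|F_\pm\|_{1-\rho}^{1/a}\|F_\pm\|_2^{1-1/a}.
\]
Since $\|F_+\|_2\|F_-\|_2\le1/2$, inequality \eqref{rev} gives
\[
B_i-S^i(F)=4S^i(F_+,F_-)\ge2^{1-a}m^{2a}\ge2^{-2\kappa}B_i^{1+4\kappa}.
\]
Let $x=\sum_iw_iB_i\in(0,1]$. By $w_i\le1$ and convexity, $\sum_iw_iB_i^{1+4\kappa}\ge k^{-4\kappa}x^{1+4\kappa}$. Hence
\[
1-\frac{\ip f{A_Pf}}{\lambda_0}\ge(\sqrt2k)^{-4\kappa}\big((1-x)+x\cdot x^{4\kappa}\big)\ge(\sqrt2k)^{-4\kappa}x^{4\kappa x},
\]
where the last step is the weighted inequality of arithmetic and geometric means. As $x^x\ge e^{-1/e}$ and $\sqrt2e^{1/e}<3$, the min-max principle gives \eqref{B}.

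\medskip\noindent\textbf{Upper bound \eqref{Cc}.} Let $f_1,\dots,f_N$ be the first $N$ eigenfunctions, and let $s=\frac18\log N$ and $p=1+\rho$. Fix $i$ and write $F=F^i$. The measure $|F(z)|^2|F(z')|^2d\gamma_i(z)d\gamma_i(z')$ has mass $N^2$, and the integral of $t^2$ against it is $N$. So the integral of $|t|$ is at most $N^{3/2}$, and that of $e^{2pst}\le1+\sqrt N|t|$ is at most $2N^2$. In Lemma \ref{expo} we bound the $L^p(\gamma_i\otimes\gamma_i)$ norm by the $L^2$ norm, and obtain
\[
\EE_\rho\big[|F(Z)||F(Z')|e^{st}\big]\le\sqrt2Ne^{\rho s}.
\]
Now use $t\le\tau+s^{-1}e^{s(t-\tau)-1}$ with $\tau=\rho+s^{-1}\log k$. This gives $S^i(F^i)\le\tau B_i+\sqrt2N/(eks)$. By \eqref{two}, $\lambda_{N-1}/\lambda_0\le\tau+\sqrt2/(es)$. Since $\sqrt2/e<\log2$, this proves \eqref{Cc}.

\medskip\noindent\textbf{Lower bounds.} We arrange the components in a star, so that together they create one extra large eigenvalue at its center. This resembles the extra mode of a mixture on the vertices of a simplex \cite{CW,EFR}.

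Let $k\ge3$ and $Q=N(\mu,\sigma^2)$, and let $Q_0$ be either $\delta_0$ or $N(0,\sigma^2)$. Let $P^i$ be the product measure on $\RR^k$ whose $i$-th factor is $Q$ and whose other factors are $Q_0$. Take equal weights. Put $T=A_Q/\|A_Q\|$ and $R=A_{Q_0}/\|A_{Q_0}\|$, with unit top eigenfunctions $\phi$ and $\chi$. Then $A_P$ is a multiple of
\[
A=\sum_{i=1}^kR\otimes\dots\otimes T\otimes\dots\otimes R,
\]
with $T$ in the $i$-th place. Replacing $R$ by $\chi\chi^*$ gives an operator $A_0\preceq A$, and $A_0=A$ if $Q_0=\delta_0$.

We have $A_0=\sum_iJ_iJ_i^*$, where $J_if=\chi\otimes\dots\otimes T^{1/2}f\otimes\dots\otimes\chi$. With $b=T^{1/2}\chi$, we find $J_i^*J_i=T$ and $J_i^*J_{i'}=bb^*$ for $i\ne i'$. We will choose $\mu$ so that $(k-1)\|b\|^2=1$. Set $\hat b=b/\|b\|$. The block matrix $(J_i^*J_{i'})$ has the same nonzero spectrum as $A_0$, and it is unitarily equivalent to
\[
\big(T+\hat b\hat b^*\big)\oplus\big(T-bb^*\big)^{\oplus(k-1)}.
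\]
Let
\[
q^2=\|T^{1/2}\hat b\|^2=\frac{\ip\chi{T^2\chi}}{\ip\chi{T\chi}}\le1.
\]
Then $|\ip{\hat b}\phi|\le q$. Since $T\succeq\phi\phi^*$, the first summand has two eigenvalues that are at least $1-q$. Its norm equals that of
$\left(\begin{smallmatrix}T&T^{1/2}\hat b\\ \hat b^*T^{1/2}&1\end{smallmatrix}\right)$,
which is at most $1+q$. Testing with $\phi$ shows that each other summand has its top eigenvalue in $[1-q,1]$. Thus
\begin{equation}\label{star}
\lambda_k(A_0)\ge1-q,\qquad\lambda_0(A_0)\le1+q.
\end{equation}

\smallskip\noindent\textit{The case $Q_0=\delta_0$.} Here $\chi=\psi_0$. Let $y=\mu^2/(\omega^2+2\sigma^2)$. Gaussian integration gives
\begin{align*}
\ip\chi{T\chi}&=\frac1{1-\rho}\int K(0,x)^2dQ(x)=\frac{e^{-y}}{\sqrt{1+\rho^2}},\\
\ip\chi{T^2\chi}&=\frac1{(1-\rho)^2}\iint K(0,x)K(x,x')K(x',0)\,dQ(x)dQ(x')\\
&=c_\kappa\,e^{-y(1+2\kappa)/(1+\kappa)},
\end{align*}
with $c_\kappa$ independent of $\mu$. Since $q\le1$ at $\mu=0$, we get $q^2\le e^{-y\kappa/(1+\kappa)}$. The required choice of $\mu$ is $e^y=(k-1)/\sqrt{1+\rho^2}\ge(k-1)/\sqrt2>1$. Now \eqref{star} gives \eqref{lowB}.

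\smallskip\noindent\textit{The case $Q_0=N(0,\sigma^2)$.} Here $\chi$ is a translate of $\phi$. Its squared coefficients in the Hermite basis of Theorem \ref{mehler} are therefore Poisson probabilities, with a mean $y$ proportional to $\mu^2$. Hence $\ip\chi{T^m\chi}=e^{-(1-\rho^m)y}$, and the required choice of $\mu$ gives $q^2=(k-1)^{-\rho}$.

Suppose that $\rho\le1/2$. With $E=\chi\chi^*$ and $E^\perp=I-E$,
\[
R\preceq E+\rho E^\perp,\qquad T\preceq2ETE+2E^\perp TE^\perp\preceq\frac2{k-1}E+2E^\perp.
\]
Insert these bounds in $A$. On a tensor product of $m$ copies of the range of $E^\perp$ and $k-m$ copies of the range of $E$, the resulting operator is the scalar
\[
\frac{2(k-m)}{k-1}\rho^m+2m\rho^{m-1}\le5.
\]
So $\|A\|\le5$, and by \eqref{star} the spherical star satisfies
\begin{equation}\label{sph}
\lambda_k/\lambda_0\ge\tfrac15\big(1-(k-1)^{-\rho/2}\big)\ge c\min\{1,\rho\log k\}.
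\end{equation}

\smallskip\noindent\textit{Proof of \eqref{lowA}.} If $\rho>1/2$ or $k<3j$, take all components equal to $N(0,\sigma^2I_{k+j})$. Then $\lambda_{k+j-1}=\rho\lambda_0$, which suffices. Otherwise let $k_0=\lfloor k/j\rfloor\ge3$. Take $j$ spherical stars with $k_0$ components each, together with $k-jk_0$ single Gaussians. Weight these pieces $P_a$ so that their top eigenvalues agree, and translate them far apart. The off-diagonal blocks of $(U_{P_a}^*U_{P_b})$ tend to zero in Hilbert--Schmidt norm, so the spectrum of the mixture tends to the union of the spectra of the pieces. By \eqref{sph}, this union contains $j(k_0+1)+k-jk_0=k+j$ eigenvalues of the required size. \qed

\section{Clustering and normalizations}\label{sec:clust}

In this section $P$ is a probability mixture as in the main theorem, and $\eps=C\rho\log(e+k)$, with the constant of \eqref{trace}.

\subsection{Reduction to a matrix of size $k$}

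\begin{corollary}
Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$. For every $m\ge0$,
\[
\lambda_m(\Pi A_P\Pi)\le\lambda_m\le\lambda_m(\Pi A_P\Pi)+\eps\lambda_0.
\]
A unit eigenfunction $f$ of $A_P$ with eigenvalue $\lambda>0$ satisfies $\|f-\Pi f\|^2\le\eps\lambda_0/\lambda$.
\end{corollary}

\begin{proof}
By \eqref{trace} with $j=1$, we have $\|\Pi^\perp A_P\Pi^\perp\|\le\eps\lambda_0$. The first claim is Weyl's inequality for $A_P=A_P^{1/2}\Pi A_P^{1/2}+A_P^{1/2}\Pi^\perp A_P^{1/2}$. The second follows from $\lambda ff^*\preceq A_P$.
\end{proof}

For Gaussian components, $\ip{\phi_i}{\phi_{i'}}$ and $\ip{\phi_i}{A_P\phi_{i'}}$ are Gaussian integrals. The corollary then gives computable two-sided bounds, of the kind sought in \cite{GPR}, for all eigenvalues. When $\eps$ is small, it also shows that the dominant eigenfunctions are close to combinations of the top eigenfunctions of the components, whatever the overlap.

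\subsection{The dynamical system}

Let $x_1,\dots,x_n$ be independent samples from $P$. Since $\EE\|A_{P_n}-A_P\|_{\rm HS}^2\le1/n$, with probability at least $1-\delta$ every eigenvalue $\hat\lambda_m$ of $K^n$ is within $(n\delta)^{-1/2}$ of $\lambda_m$. Suppose that $\eps<1/4$ and $n\ge\delta^{-1}(\eps\lambda_0)^{-2}$. On this event $\hat\lambda_k\le4\eps\hat\lambda_0$. Hence, for every vector of positions $y$, the rescaled iterate $\hat\lambda_0^{-m}(K^n)^my$ lies within $(4\eps)^m|y|$ of the span of the first $k$ eigenvectors. This rate does not depend on $d$. The sample size does, through $\lambda_0$.

\subsection{Stochastic normalizations}

Let $\nu$ be a finite nonzero measure, let $\alpha\in[0,1]$, and put
\[
a=(K_\nu1)^{-\alpha},\qquad u=K_Pa,\qquad Mf=\frac{K_P(af)}{u}.
\]
The choice $\alpha=0$ gives the random walk used in normalized spectral clustering \cite{Lux}, and $\nu=P$ gives the diffusion maps of \cite{CL}. A doubly stochastic scaling $aK_Pa=1$ with $0<a\in L^1_P$ corresponds to $\nu=aP$ and $\alpha=1$.

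\begin{corollary}
Suppose that $\tilde\sigma^{-2}:=\sigma^{-2}-(1+\alpha)\omega^{-2}>0$. Then the eigenvalues of $M$ on $L^2_{auP}$ satisfy \eqref{A}, \eqref{B} and \eqref{Cc}, with $\lambda_0=1$ and with $\tilde\sigma$ in place of $\sigma$. In particular, if $\omega\ge2\sigma$, then
\[
\lambda_{k+j-1}(M)\le C\,\frac{\sigma^2}{\omega^2}\log(e+k/j).
\]
For $\alpha=0$, $\omega\ge\sigma$ and $k\ge3$, some mixture of $k$ Gaussians in $\cL(\sigma^2)$ has $\lambda_k(M)\ge c\min\{1,\rho\log k\}$.
\end{corollary}

\begin{proof}
The function $e^{|x|^2/2\omega^2}K_\nu1(x)$ is a Laplace transform, and so it is log-convex. Thus $1/K_\nu1$ is $e^{|x|^2/2\omega^2}$ times a log-concave function. It follows that $aP$ is finite, and the same description then applies to $1/u$. Hence $(a/u)P^i\in\cL(\tilde\sigma^2)$ for each $i$. Multiplication by $u$ is a unitary map from $L^2_{auP}$ to $L^2_{(a/u)P}$, and it conjugates $M$ to $K_{(a/u)P}$. Eigenvalue ratios do not depend on the total mass, so the main theorem applies.

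For the last claim take the star with $Q_0=\delta_0$, with a new choice of $\mu$. Two consecutive states $\xi e_I$ and $\xi'e_{I'}$ of the stationary walk have law proportional to $K\,dP\,dP$. Therefore
\[
\frac{\Pr(I\ne I')}{\Pr(I=I')}=(k-1)\frac{\sqrt{1+2\kappa}}{1+\kappa}\,e^{-\mu^2/(\omega^2+\sigma^2)}.
\]
Choose $\mu$ to make this ratio $1$. Then $\mu^2\ge\frac12(\omega^2+\sigma^2)\log k$. Conditionally on either event, $\xi$ and $\xi'$ have variances at most $\sigma^2$ and nonnegative covariance. Their common mean is $\mu$ on $\{I=I'\}$ and $\mu/(1+\kappa)$ on $\{I\ne I'\}$. The difference $\Delta$ of these means satisfies $\Delta^2\ge\frac12\sigma^2\rho\log k$, and the Rayleigh quotient of $\xi-\EE\xi$ is at least $\Delta^2/(\Delta^2+4\sigma^2)$. Mean-zero functions of $I$ have Rayleigh quotient $\frac12-\frac1{2(k-1)}\ge\frac14$. By permutation symmetry, these functions, the function $\xi-\EE\xi$ and the constants lie in three orthogonal invariant subspaces. Together they span a space of dimension $k+1$.
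\end{proof}

\section{Example with many ghost clusters}\label{sec:example}

For $\omega\ge C\sigma$, the main theorem allows fewer than $2k$ eigenvalues above $\lambda_0/2$. At narrow bandwidths it gives only the polynomial count that follows from \eqref{Cc}. We now show that the degree of such a count must grow.

\begin{theorem}\label{ghost}
For every $a>1$ there are $\omega_a,c_a>0$ with the following property. If $\omega/\sigma\le\omega_a$, then for all sufficiently large $k$ there is an equal-weight mixture of $k$ Gaussians $N(\mu_i,\sigma^2I)$, in dimension at most $\log k$, for which at least $k^a$ eigenvalues of $K_P$ lie in $[(1-k^{-c_a})\lambda_0,\lambda_0]$.
\end{theorem}

We imprint an error-correcting code on a continuous Gaussian mixture, and then sample the means. The energy barriers of expander codes were used to localize eigenfunctions of spin systems in \cite{YNL}.

\begin{proof}
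We may take $\sigma=1$. Fix an integer $q\ge e^{11a}$, and let $n$ be the even integer with $e^{5n}\le k<e^{5n+10}$. We work in $\mathbb C^n=\RR^{2n}$.

\medskip\noindent\textbf{The code.} The existence of bipartite expanders (see \cite{SS}) gives absolute constants $\Delta,\beta>0$ with the following property. For large even $n$ there are $n/2$ subsets of $\{1,\dots,n\}$ of size $2\Delta$, called checks, such that each index lies in $\Delta$ checks, and each set $S$ with $|S|\le\beta n$ meets at least $|S|$ checks in exactly one point.

A word $w\in\ZZ_q^n$ \emph{violates} the check $J$ if $\sum_{j\in J}w_j\ne0$. Write $|w|$ for the number of its nonzero entries. Then
\begin{equation}\label{expand}
\text{a word with $|w|\le\beta n$ violates at least $|w|$ checks.}
\end{equation}
The words that violate no check form a group $\cC$, with $|\cC|\ge q^{n/2}\ge k^a$ for large $k$.

\medskip\noindent\textbf{A continuous mixture.} For angles $\theta_1,\dots,\theta_n$ let
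\[
H(\theta)=\sum_j\cos(q\theta_j)+\sum_J\cos\Big(\sum_{j\in J}\theta_j\Big).
\]
For a small $\eta\in(0,1)$, let $\nu$ be the law of $(2e^{i\theta_j})_{j\le n}$, where $\theta$ has density proportional to $e^{\eta H}$. Let $\bar P=\nu*N(0,I)$, with density $p$. The group $\cC$ acts by the isometries $x_j\mapsto e^{2\pi iw_j/q}x_j$, and these preserve $p$.

Write $x_j=r_je^{i\vartheta_j}$, and let $I_m$ be the modified Bessel functions. Then
\[
p(x)=\mathrm{const}\cdot\prod_j\zeta(r_j)\cdot\EE_xe^{\eta H},\qquad\zeta(r)=e^{-r^2/2}I_0(2r).
\]
Here, under $\EE_x$, the $\theta_j$ are independent with densities proportional to $e^{2r_j\cos(\theta_j-\vartheta_j)}$. Thus $\EE_xe^{im\theta_j}=b_m(r_j)e^{im\vartheta_j}$, where $b_m(r)=I_m(2r)/I_0(2r)$ is continuous, and lies in $(0,1]$ for $r>0$. Changing one angle changes $H$ by at most $2+2\Delta$, so the bounded differences inequality gives
\begin{equation}\label{bd}
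0\le\log\EE_xe^{\eta H}-\eta\,\EE_xH\le C\eta^2n.
\end{equation}
By the product formula for $I_0$, the function $s\mapsto\log\zeta(\sqrt s)$ is strictly concave. It has slope $1/2$ at $0$ and tends to $-\infty$. So $\zeta$ has a unique maximum point $r_*>0$.

\medskip\noindent\textbf{The set of high density.} Let $U$ consist of the points with no zero coordinate at which $p\ge e^{-\eta^2n}\max p$. Compare $x\in U$ with $x^*=(r_*,\dots,r_*)$. By \eqref{bd},
\begin{equation}\label{comp}
\sum_j\log\frac{\zeta(r_*)}{\zeta(r_j)}+\eta\,(\EE_{x^*}H-\EE_xH)\le C\eta^2n.
\end{equation}
In the next lines, $o(1)$ tends to zero with $\eta$, for fixed $q$, uniformly in $n$ and in $x\in U$. Since $|H|\le3n/2$, the sum in \eqref{comp} is at most $C\eta n$. Hence $\sum_j\min\{1,|r_j-r_*|\}=o(1)n$, and replacing every $r_j$ by $r_*$ changes $\EE_xH$ by $o(1)n$. The sum in \eqref{comp} is also nonnegative, so $\EE_{x^*}H-\EE_xH\le C\eta n$. Therefore
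\[
b_q(r_*)\sum_j(1-\cos q\vartheta_j)+b_1(r_*)^{2\Delta}\sum_J\Big(1-\cos\sum_{j\in J}\vartheta_j\Big)=o(1)n.
\]
Define $w(x)\in\ZZ_q^n$ by requiring $\vartheta_j-2\pi w_j(x)/q\in[-\pi/q,\pi/q)$ modulo $2\pi$. The first sum shows that the absolute values of these rounding errors add up to $o(1)n$. The second then shows that $w(x)$ violates $o(1)n$ checks. We fix $\eta=\eta(q)$ so small that, for every $x\in U$, the word $w(x)$ violates at most $\beta n/8$ checks, and
\[
|x_j-r_*e^{2\pi iw_j(x)/q}|\le\tfrac12r_*\sin(\pi/q)
\]
for all but at most $\beta n/8$ indices $j$.

For $x,y\in U$, \eqref{expand} shows that either $|w(x)-w(y)|\le\beta n/4$ or $|w(x)-w(y)|>\beta n$. The first alternative is therefore an equivalence relation on $U$. Inequivalent points satisfy
\[
|x-y|^2\ge\delta n,\qquad\delta=\tfrac34\beta r_*^2\sin^2(\pi/q).
\]
By \eqref{expand}, every nonzero word of $\cC$ has more than $\beta n$ nonzero entries. So $\cC$ acts freely on the equivalence classes.

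\medskip\noindent\textbf{The spectrum of the continuous mixture.} Let $D$ be obtained from $K_{\bar P|_U}$ by setting the kernel to zero between different classes. By the free action, the top eigenvalue of $D$ has multiplicity at least $|\cC|$. Let $\Gamma=(2\pi\omega^2)^n\max p$. The Schur test gives
\begin{align*}
\|K_{\bar P|_{U^c}}\|&\le\Gamma e^{-\eta^2n},\\
\|K_{\bar P|_U}-D\|&\le\Gamma\Pr(\omega^2\chi^2_{2n}\ge\delta n)\le\Gamma\,2^ne^{-\delta n/4\omega^2}.
\end{align*}
The function $p(x)e^{|x|^2/2}$ is log-convex. So if $x_0$ maximizes $p$, then $p(x)\ge p(x_0)e^{-|x-x_0|^2/2}$. With $\ell=(1-\rho)^{2n}$, Theorem \ref{mehler} gives
\begin{equation}\label{top}
\bar\lambda_0:=\|K_{\bar P}\|\ge(2\pi)^n\ell\max p=\rho^n\Gamma.
\end{equation}
Choose $\omega_a$ so that $\omega\le\omega_a$ implies $\rho\ge e^{-\eta^2/2}$ and $2e^{-\delta/4\omega^2}\le e^{-\eta^2}$. Since $A_{\bar P}=A_{\bar P|_U}+A_{\bar P|_{U^c}}$, Weyl's inequality shows that corresponding eigenvalues of $K_{\bar P}$ and $D$ differ by at most $2e^{-\eta^2n/2}\bar\lambda_0$.

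\medskip\noindent\textbf{Sampling the means.} Draw $\mu_1,\dots,\mu_k$ independently from $\nu$, and let $P=k^{-1}\sum_iN(\mu_i,I)$. Each operator $A_{N(\mu_i,I)}$ has norm $\ell$ and trace $1$. For $m=2+\log(1/\ell)$, its Schatten $m$-norm is thus at most $\ell^{1-1/m}\le e\ell$. The Schatten $m$-class has Rademacher type $2$ with constant $C\sqrt m$ \cite{TJ}. By symmetrization,
\[
\EE\|A_P-A_{\bar P}\|\le C\ell\sqrt{m/k}.
\]
Since $(2\pi)^np(0)=e^{-2n}$, \eqref{top} gives $\ell\le e^{2n}\bar\lambda_0$. For some choice of the means we therefore have $\|A_P-A_{\bar P}\|\le C\sqrt m\,e^{-n/2}\bar\lambda_0$, where $m=O(n)$ for fixed $\omega$. One more application of Weyl's inequality proves the theorem, with $c_a=\eta^2/20$.
\end{proof}

\section{Conclusions and further work}

For mixtures of $k$ components in $\cL(\sigma^2)$, we have found three regimes. If $\omega\ge C\sigma\sqrt{\log(e+k)}$, at most $k$ eigenvalues exceed $\lambda_0/2$. If $\omega$ is a large constant multiple of $\sigma$, extra eigenvalues can approach $\lambda_0$ as $k$ grows, but by \eqref{A} at most $ke^{-c\omega^2/\sigma^2}$ of them exceed $\lambda_0/2$. If $\omega/\sigma$ is a small constant, the number of nearly maximal eigenvalues can be a high power of $k$.

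We have not located the ratio $\omega/\sigma$ at which this number first grows faster than linearly, nor the rate at which its exponent diverges. The optimal constant in \eqref{A} and the optimal exponent in \eqref{B} also remain open. All our lower bounds use a dimension that grows with $k$, and better estimates may hold in a fixed dimension.

\section{Appendix}

We prove Proposition \ref{one}. Similar calculations along the heat flow appear in \cite{KP,CCSW}.

\medskip\noindent\textbf{The top eigenfunction.} Let $G_t$ be the density of $N(0,tI)$. By Pr\'ekopa's theorem, $\nu\in\cL(s)$ implies $G_t*\nu\in\cL(s+t)$; see \cite{BL}. Let $v=\rho\omega^2/(1-\rho)$. This is the unique positive fixed point of the increasing concave map
\[
s\longmapsto s'=\Big(\frac1{\sigma^2}+\frac1{s+\omega^2}\Big)^{-1},
\]
and it attracts every positive orbit. If $fQ\in\cL(s)$, then $e^{|x|^2/2(s+\omega^2)}K_Qf(x)$ is log-concave, so $(K_Qf)Q\in\cL(s')$. The functions $\ell^{-m}K_Q^m1$ converge pointwise on $\RR^d$ to a positive top eigenfunction $\varphi$ of $K_Q$. Hence $e^{|x|^2/2(v+\omega^2)}\varphi(x)$ is log-concave, and $\nu:=\varphi Q\in\cL(v)$. Put $b=\omega^2/2$. Since $\phi$ is a multiple of $U_Q\varphi$, we can scale $\varphi$ so that $\phi=G_b*\nu$.

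\medskip\noindent\textbf{The pairs.} Take Brownian motion on $[0,b]$ with initial measure $\nu$, and weight its law by $\phi(X_b)$. The total mass is $\int\phi^2=1$. Under the new law, $X_t$ has distribution
\[
\mu_t=(G_{\omega^2-t}*\nu)\,(G_t*\nu),
\]
and $\mu_b=\gamma$. For $t>0$ this is a smooth positive density in $\cL(1/\Lambda_t)$, where
\[
\Lambda_t=\frac1{v+t}+\frac1{v+\omega^2-t}=\frac{r'(t)}{r(t)},\qquad r(t)=\frac{v+t}{v+\omega^2-t}.
\]
The function $r(t)$ increases from $r(0)=\rho$ to $r(b)=1$. By the Bakry--\'Emery criterion \cite{BE},
\begin{equation}\label{lsi}
\Lambda_t\operatorname{Var}_{\mu_t}h\le\int|\nabla h|^2d\mu_t,\qquad
\Lambda_t\operatorname{Ent}_{\mu_t}(h^2)\le2\int|\nabla h|^2d\mu_t.
\end{equation}

For $r=r(t)$, let $Z,Z'$ be conditionally independent copies of $X_b$ given $X_t$. Then
\[
S_{r(t)}(f,g)=\int f_tg_t\,d\mu_t,\qquad f_t=\frac{G_{b-t}*(\phi f)}{G_{b-t}*\phi},
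\]
which is positive semi-definite. The function $G_b*\phi$ is a multiple of $\varphi$. So $S_\rho(f,g)$ is a fixed multiple of $\int\ip{\psi_x}{\phi f}\ip{\psi_x}{\phi g}\,dQ(x)$. Taking $f=g=1$ identifies the multiple and proves \eqref{doob}.

\medskip\noindent\textbf{The inequalities.} By approximation, and by adding a constant in the case of \eqref{poin}, it suffices to treat continuous functions with values in a compact subinterval of $(0,\infty)$. Then $f_t(X_t)$ is a bounded continuous martingale with quadratic variation $\int|\nabla f_t(X_t)|^2dt$. By It\^o's formula and \eqref{lsi},
\[
\frac d{dt}\operatorname{Var}_{\mu_t}f_t=\int|\nabla f_t|^2d\mu_t\ge\Lambda_t\operatorname{Var}_{\mu_t}f_t.
\]
So $\operatorname{Var}_{\mu_t}(f_t)/r(t)$ is nondecreasing, which is \eqref{poin}.

Next let $q=q(t)=1+\theta/r(t)$ for a constant $\theta$, so that $q'=-\Lambda_t(q-1)$. Wherever $q>0$, It\^o's formula gives
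\begin{multline*}
\frac d{dt}\log\|f_t\|_{L^q(\mu_t)}\\
=\frac{q-1}{\int f_t^qd\mu_t}\Big(\frac12\int f_t^{q-2}|\nabla f_t|^2d\mu_t-\frac{\Lambda_t}{q^2}\operatorname{Ent}_{\mu_t}(f_t^q)\Big).
\end{multline*}
The expression in parentheses is nonnegative by \eqref{lsi}. With $\theta=r(t_0)$, integration over $[t_0,b]$ gives $\|f_{t_0}\|_{L^2(\mu_{t_0})}\le\|f\|_{1+r(t_0)}$. The Cauchy--Schwarz inequality then proves \eqref{hyp}. With $\theta=-\rho$, the exponent $q$ increases from $0$ to $1-\rho$, and we obtain $\exp\int\log f_0\,d\mu_0\ge\|f\|_{1-\rho}$. By Jensen's inequality,
\[
\int f_0g_0\,d\mu_0\ge\exp\int(\log f_0+\log g_0)\,d\mu_0\ge\|f\|_{1-\rho}\|g\|_{1-\rho},
\]
which is \eqref{rev}. \qed

\end{document}
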